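# How Many Clustered Datasets Does It Take to Learn a Shared Mahalanobis Distance?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Supervised clustering uses datasets that are already partitioned to partition new ones, on the premise that all of them share a metric. For the spectral relaxation of kmeans, the best Mahalanobis metric for one labeled dataset is known in closed form. In this paper, we ask how many labeled datasets are needed to reproduce the prediction of this closed form on a new dataset, without its labels. A metric on $\mathbb R^d$ has order $d^2$ parameters, and existing margin-free bounds call for as many datasets. We prove that $\Theta(d)$ are necessary and sufficient when the datasets have full column rank, for any number $k\le d/2$ of clusters. Methods that output a metric need $\Theta(dk)$. More generally, with $m$ datasets of rank at least $d-s$, the two minimax error rates are $d(s+1)/m$ and $d(k+s)/m$, up to absolute constants. The optimal rate is attained with linear algebra and one quadratic program. In the full-rank case, it persists under inverse-polynomial noise.*

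## 1. Introduction

The partition returned by a clustering algorithm depends on the distance that it is given. Supervised clustering [3, 10, 11] chooses this distance from examples. Each example is a whole dataset with its desired partition, for instance the patches of an image with a segmentation mask. Such examples are expensive, so it matters how many are needed.

We work in the framework of Law et al. [11], where a dataset $X$ is clustered through the $k$ leading eigenvectors of $XMX^\top$. They give an optimal $M$ for one labeled dataset in closed form. They handle several datasets by concatenation, assuming that the datasets share a metric and that their clusters can be linked. We ask what the first assumption is worth alone. *If one metric is optimal for all datasets, how many must be labeled before a new one can be clustered as well as by the closed form trained on its own labels?*

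Earlier guarantees fall into two groups. The first counts labeled points inside one dataset [2], which is a different resource. The second applies to any prediction rule that maximizes a score linear in $D$ parameters. Without a margin assumption, $m$ examples give error $\tilde O(D/m)$ by sample compression [5], and $O(D/m)$ by scenario optimization [4, 8]. This is tight in general. Here $D=d(d+1)/2$, and $O(d^2/m)$ is the best margin-free bound that we know of for our question.

In this paper we determine the optimal rates (Table 1). They depend on how far each dataset is from spanning the feature space. For datasets of full column rank, the natural case when points far outnumber features, the rate is $d/m$. A method that returns a metric can only reach $dk/m$, and the hard-margin version of the method of Lajugie et al. [10] does so. Daniely and Shalev-Shwartz [5] constructed classes in which an optimal learner must predict from outside the class. Our results show that this happens in a standard clustering model, with a gap as large as $d$ versus $d^2$.

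| Rank of the datasets | General bound [4, 5, 8] | Best metric learner | Best learner |
|---|---|---|---|
| $d$ | $O(d^2)$ | $\Theta(dk)$ | $\Theta(d)$ |
| at least $d-s$ | $O(d^2)$ | $\Theta(d(k+s))$ | $\Theta(d(s+1))$ |

Table 1. Number of labeled datasets needed for a small constant error probability.

## 2. Preliminaries

This section recalls the model of [10, 11]. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbb S^d$ for the symmetric $d\times d$ matrices, and $[A,B]=AB-BA$. Throughout, $2\le k\le d/2$ and $0\le s\le d-k-1$.

**Labeled datasets:** A labeled dataset is a pair $(X,C)$. The rows of $X\in\mathbb R^{n\times d}$ are the points, and $n$ may vary between datasets. The partition matrix $C$ is the orthogonal projector onto the span of the indicator vectors of the $k$ clusters. We assume that the centroids are linearly independent, that is, $\operatorname{rank}(X^\top C)=k$.

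**The prediction rule:** Let $\mathcal L$ be the set of rank-$k$ orthogonal projectors of the appropriate size. A metric $M\succeq0$ predicts

$$f_M(X)=\operatorname*{argmax}_{\hat C\in\mathcal L}\ \langle \hat C,XMX^\top\rangle, \tag{1}$$

and the loss is $\Delta(\hat C,C)=\|\hat C-C\|^2$. By Fan's theorem [7], for symmetric $K$, a projector $P\in\mathcal L$ maximizes $\langle\cdot,K\rangle$ iff

$$[P,K]=0\quad\text{and}\quad \operatorname{gap}(K,P):=\lambda_{\min}(K|_{\operatorname{col}P})-\lambda_{\max}(K|_{\ker P})\ge0. \tag{2}$$

It is the only maximizer iff, in addition, the gap is positive. We say that $M$ *fits* $(X,P)$ if $f_M(X)=\{P\}$.

**The closed form:** By [11, Theorem 3.2], the metric $X^\dagger C(X^\dagger)^\top$ minimizes $\max_{\hat C\in f_M(X)}\Delta(\hat C,C)$. Its prediction is the orthogonal projector $P$ onto $\operatorname{col}(XX^\dagger C)$. We call $P$ the *target* of $(X,C)$. If some metric fits $(X,C)$, then $P=C$.

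**Reduced coordinates:** Let $r=\operatorname{rank}X>k$, and let $U$ be an orthonormal basis of $\operatorname{col}X$. Replacing $(X,P)$ by $(U^\top X,U^\top PU)$ only removes zero eigenvalues from $XMX^\top$, and leaves (2) and the gap unchanged for $M\succeq0$. Our algorithms and their analyses use these coordinates, in which $X$ is $r\times d$ with independent rows.

**Large-margin training:** The hard-margin version of the program of [10], with the targets as labels, is

$$\min_{M\succeq0}\|M\|^2\quad\text{s.t.}\quad\langle P_i-\hat C,X_iMX_i^\top\rangle\ge\Delta(\hat C,P_i)\quad\forall i,\ \forall\hat C\in\mathcal L. \tag{3}$$

Write $K_i=X_iMX_i^\top$. Since $\Delta(\hat C,P_i)=2\langle P_i-\hat C,P_i\rangle$, the constraints of dataset $i$ say that $P_i$ maximizes $\langle\cdot,K_i-2P_i\rangle$. By (2), they are equivalent to

$$[P_i,K_i]=0,\qquad\operatorname{gap}(K_i,P_i)\ge2. \tag{4}$$

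## 3. Proposed Model and Optimal Rates

We now formalize the question, state the answer, and describe a learner that attains it. Noise is treated in Section 4.

### 3.1. A statistical formulation

A distribution on labeled datasets is *$s$-admissible* if there is a metric $M^*\succeq0$ such that, almost surely, $\operatorname{rank}X\ge d-s$ and $M^*$ fits $(X,P)$. Thus $M^*$ agrees with the closed form on every dataset. This includes the case where $M^*$ satisfies the ground-truth constraints of [11, Eq. (9)], but it does not require zero loss. Nothing is assumed about the size of the gaps or the conditioning of the data.

A *learner* receives $m$ independent labeled datasets and returns a map $X\mapsto\hat P(X)\in\mathcal L$. Its *risk* is the probability that $\hat P(X)\ne P$ on a fresh dataset, taken over the training data, the test dataset and the learner's own randomness.

A *metric learner* returns some $M\succeq0$, and is correct when $M$ fits $(X,P)$. Ties therefore count against it, as in the worst-case risk of [11].

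Let $\mathcal R_m$ be the infimum over learners of the worst risk over $s$-admissible distributions. Let $\mathcal R_m^{\rm metric}$ be the same infimum over metric learners.

### 3.2. Matching upper and lower bounds

The following two theorems are our main results.

**Theorem 3.1.** *For all $m\ge1$,*

$$\frac1{64}\min\Big\{1,\frac{d(s+1)}m\Big\}\ \le\ \mathcal R_m\ \le\ \frac{d(2s+3)}{m+1}.$$

*The upper bound holds for the learner of Sections 3.3 and 3.4.*

**Theorem 3.2.** *For all $m\ge1$,*

$$\frac1{160}\min\Big\{1,\frac{d(k+s+1)}m\Big\}\ \le\ \mathcal R^{\rm metric}_m\ \le\ \frac{d(k+s+1)}{m+1}.$$

*The upper bound holds for the solution of (3).*

All proofs are in the appendix. The lower bounds hold even when $M^*$ is positive definite and reproduces the true partitions exactly.

These rates cannot be read off from the number of equations in a label. For $k=d/4$ and $s=d/2$, every target imposes at least $d^2/16$ independent linear equations on $M^*$, and yet $\Omega(d^2)$ datasets are needed.

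### 3.3. The training algorithm for arbitrary rank

Condition (2) consists of an equation and an inequality. We use the equations to cut each dataset into blocks, and the inequalities to learn how to order the blocks.

**Blocks:** Compute the linear space

$$\mathcal V=\{N\in\mathbb S^d:\ L_i(N)=0\ \ \forall i\},\qquad L_i(N):=[P_i,X_iNX_i^\top]. \tag{5}$$

It contains $M^*$. For any dataset $X\in\mathbb R^{r\times d}$, decompose $\mathbb R^r$ orthogonally into minimal nonzero subspaces that are invariant under all $XNX^\top$ with $N\in\mathcal V$. We call these subspaces, and their projectors $\Pi$, the *blocks* of $X$.

The decomposition is found recursively. On an invariant subspace, solve a linear system for a non-scalar symmetric operator that commutes with all the restricted matrices. If one exists, split along its eigenspaces. Otherwise the subspace is minimal. All choices follow a fixed measurable rule that depends only on $(X,\mathcal V)$.

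**Scores:** Draw once a standard Gaussian matrix $V=[v,V']\in\mathbb R^{d\times(s+1)}$, where $v$ is the first column. Let $V'_X$ consist of the first $d-r$ columns of $V'$. Almost surely $[X^\top,V_X']$ is invertible, so there is a unique decomposition

$$v=X^\top u+V'_Xb. \tag{6}$$

It gives $X^\top u=Vc$ with $c=(1,-b,0)\in\mathbb R^{s+1}$. For $Z\in\mathbb R^{d\times(s+1)}$, the *score* of a block of $X$ is

$$\rho_\Pi(Z)=\frac{u^\top\Pi XZc}{\|\Pi u\|^2}. \tag{7}$$

It is linear in $Z$. At $Z=M^*V$, it is the Rayleigh quotient of $XM^*X^\top$ at $\Pi u$.

**Quadratic program:** Each training target turns out to be a sum of blocks (Section A.3). We solve

$$\min_Z\|Z\|^2\quad\text{s.t.}\quad\rho_\Pi(Z)-\rho_{\Pi'}(Z)\ge1, \tag{8}$$

with one constraint for each $i$ and each pair of blocks of $X_i$ such that $\Pi$ lies in $\operatorname{col}P_i$ and $\Pi'$ lies in $\ker P_i$. The trained model is the pair $(\mathcal V,Z)$.

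Reducing a dataset of $n$ points costs $O(nd^2)$. The rest of training uses, in exact arithmetic, polynomially many linear systems and eigendecompositions of size polynomial in $d$ and $m$, followed by (8).

**Differences with [11]:** We do not link clusters across datasets, and we do not return a metric. Concatenation returns a metric of rank at most $k$, which can fit a full-rank dataset only if $\operatorname{col}M=X^\dagger\operatorname{col}P$. A shared metric does not force this subspace to be the same for all datasets. For $M^*=I$ it can be uniformly random, and every metric of rank at most $k$ then has risk one.

### 3.4. Predicting on a test dataset

Given a test dataset, compute its blocks and sort them by decreasing score. If an initial segment of the list has total rank $k$, return its sum. Otherwise return any element of $\mathcal L$. After mapping back to $\mathbb R^n$, a hard assignment can be obtained by the rounding step of [10, 11].

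Since $\Delta\le2k$, the expected loss exceeds that of the closed form trained on the test labels by at most $2k$ times the risk. In the lower bound of Theorem 3.1, the closed form has zero loss and the two competing labels are at distance $\sqrt2$, so every prediction has loss at least $1/2$ on one of them. For fixed $k$, the minimax excess $\Delta$-loss is therefore also $\Theta(\min\{1,d(s+1)/m\})$.

## 4. The Special Full-Rank Case with Noise

The equations in (5) are exact, so one may suspect that the linear rate disappears under any perturbation. We show that it does not, in the case $s=0$.

### 4.1. Approximately shared metrics

Let $0<\gamma\le1$ and $\eta>0$. Assume that there is $M^*\succeq0$ with $\|M^*\|\le1$ such that, almost surely:

- $X$ has rank $d$, and its singular values lie in $[\gamma,1]$;
- the $k$-th and $(k+1)$-th largest eigenvalues of $XM^*X^\top$ differ by at least $\gamma$;
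- the prediction $P^*$ of $M^*$ satisfies $\|P^*-P\|\le\eta$.

**Theorem 4.1.** *Let $m\ge d$, $p=10m/\gamma$ and $\eta\le p^{-12}$. Given $\gamma$, $\eta$ and $2m$ labeled datasets, the learner of Section 4.2 satisfies*

$$\Pr\big[\|\hat P(X)-P\|>2\eta p^9\big]\le 12d/m.$$

Unlike a margin bound, this failure probability does not depend on $\gamma$. We have not optimized the exponents, but some condition relating $\eta$ to $\gamma$ is necessary.

**Theorem 4.2.** *For every $d$, $k$ and $\eta>0$, there is $\gamma>0$ such that every learner with $m$ datasets has $\Pr[\|\hat P(X)-P\|>1/2]\ge\frac1{128}\min\{1,d^2/m\}$ on some distribution satisfying the three assumptions.*

### 4.2. Approximate blocks

From the first $m$ datasets, form the quadratic form

$$q(N)=\eta^2\|N\|^2+\sum_{i=1}^m\|L_i(N)\|^2,$$

and let $(N_l)$ be a $q$-orthonormal basis of $\mathbb S^d$. For any other dataset $X$, draw an independent standard Gaussian $T\in\mathbb S^d$ with respect to the quadratic form

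$$\mathcal E(T)=\|T\|^2+\sum_l\|[T,XN_lX^\top]\|^2.$$

Cut the sorted spectrum of $T$ wherever consecutive eigenvalues differ by more than $\zeta/2$, where $\zeta=p^{-5}$. The resulting spectral projectors are the blocks of $X$. The idea of finding blocks with a random almost-commuting matrix is due to Maehara and Murota [13]. Scores are given by (7), with $u=X^{-\top}v$ and $c=1$.

Call a labeled dataset *usable* if:

1. $\mathcal E(T)\le p^4$;
2. $\|u\|\le p$, and $\|\Pi u\|\ge p^{-2}$ for every block $\Pi$;
3. some sum $\tilde P$ of blocks satisfies $\|\tilde P-P\|\le2\eta p^9$.

Since $2\eta p^9<1/2$, such a $\tilde P$ is unique and has rank $k$. We solve (8) on the usable datasets among the last $m$, with $\tilde P$ in place of $P$, and predict as in Section 3.4.

## 5. Discussion

We have determined how many labeled datasets are needed to exploit a shared metric. Two facts produce the linear rate. First, only $O(d(s+1))$ labels can each contribute an equation that the others miss. Second, once the equations are known, ordering the blocks requires only the action of $M^*$ on $s+1$ random vectors. A metric learner must in addition place the extreme eigenvalues of every block correctly, and this costs order $dk$ datasets.

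Our results are theoretical, and we report no experiments. They concern the relaxed rule (1) with a metric that is shared exactly or up to small noise. The separation between the two kinds of learners is proved for exact agreement with the target. The optimal dependence on $k$ under the loss $\Delta$ remains open.

# A. Appendix

The upper bounds use the standard leave-one-out principle. Suppose that a learner ignores the order of its training data. Suppose also that, almost surely, at most $h$ out of $m+1$ independent datasets are mispredicted when the learner is trained on the other $m$. By exchangeability, its risk is at most $h/(m+1)$.

### A.1. Counting independent labels

**Lemma A.1.** *Let $(X_i,P_i)$, $i=1,\dots,h$, have $\operatorname{rank}X_i\ge d-s$. Suppose that there are $N_i\in\mathbb S^d$ with $L_i(N_i)\ne0$ and $L_j(N_i)=0$ for all $j<i$. Then $h\le d(s+2)$.*

*Proof.* Fix $V'\in\mathbb R^{d\times s}$ such that all matrices $[X_i^\top,V'_{X_i}]$ are invertible. Let $\pi_i$ be the map $v\mapsto u$ defined by (6) for $X_i$. It is linear and surjective, so each bilinear form

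$$(v,w)\mapsto(\pi_iv)^\top L_i(N_i)\,\pi_iw$$

is nonzero. Fix a pair $(v,w)$ at which none of these $h$ forms vanishes. For symmetric $N$,

$$\ell_j(N):=(\pi_jv)^\top L_j(N)\,\pi_jw=(X_j^\top P_j\pi_jv)^\top N X_j^\top\pi_jw-(X_j^\top P_j\pi_jw)^\top NX_j^\top\pi_jv .$$

By (6), the vectors $X_j^\top\pi_jv$ and $X_j^\top\pi_jw$ lie in the column space of $[v,w,V']$. Hence every $\ell_j(N)$ is a linear function of the same $d\times(s+2)$ matrix $N[v,w,V']$. The $h\times h$ matrix $(\ell_j(N_i))$ therefore has rank at most $d(s+2)$. It is also triangular with nonzero diagonal. □

When the $X_i$ select coordinates and the $P_i$ are diagonal, $L_i(N)=0$ says that a set of at most $s$ vertices separates the graph of $N$. The lemma is thus a basis-free relative of Mader's edge bound for graphs without highly connected subgraphs [12]. The functional $\ell_j$ imitates the rotation of one side of a framework about a small separator, a classical device in rigidity theory [9]. Commutator equations were used to recover a matrix from its eigenspaces in [6].

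### A.2. Counting support constraints

The next lemma is the Helly argument of [4], applied after a linear map.

**Lemma A.2.** *Let $\mathcal K_0,\dots,\mathcal K_t$ be closed convex subsets of a Euclidean space, whose intersection is nonempty and has least-norm point $x^*$. Let $\varphi$ be a linear map such that $\varphi(\mathcal K_0)$ lies in a space of dimension $h$. Suppose that, for some map $\psi$, the composition $\psi\circ\varphi$ does not increase norms on $\mathcal K_0$ and maps each $\mathcal K_0\cap\mathcal K_i$ into itself. Then $x^*$ is the least-norm point of $\mathcal K_0\cap\bigcap_{i\in I}\mathcal K_i$ for some $I$ with $|I|\le h$.*

*Proof.* Consider the convex sets $G_0=\varphi(\{x\in\mathcal K_0:\|x\|<\|x^*\|\})$ and $G_i=\varphi(\mathcal K_0\cap\mathcal K_i)$ for $i\ge1$. If they had a common point $z$, then $\psi(z)$ would lie in every $\mathcal K_i$ and have smaller norm than $x^*$. By Helly's theorem, some subfamily of at most $h+1$ sets therefore has empty intersection. It includes $G_0$, because the other sets all contain $\varphi(x^*)$. Let $I$ be its remaining indices. No point of $\mathcal K_0\cap\bigcap_{i\in I}\mathcal K_i$ has smaller norm than $x^*$, and least-norm points are unique. □

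In particular, deleting a set $\mathcal K_i$ with $i\notin I\cup\{0\}$ does not change the least-norm point. The lemma always applies with $\mathcal K_0$ the whole space, $\varphi=\psi=\mathrm{id}$, and $h$ the number of variables.

### A.3. Proof of the upper bound in Theorem 3.1

*Proof.* Run the learner on $m+1$ datasets. We first check that (8) is well defined and feasible. Let $(X,P)$ be one of the datasets, and let $K=XM^*X^\top$.

Since $M^*\in\mathcal V$, every block $E$ is invariant under $K$. Since the gap is positive, $P$ is a polynomial in $K$, and so $E=PE\oplus(I-P)E$. By (5), $P$ commutes with every $XNX^\top$ for $N\in\mathcal V$, so both summands are invariant under these matrices. By minimality, one summand is zero. Thus every block lies in $\operatorname{col}P$ or in $\ker P$.

Given the data and $V'$, the vector $u$ is a nondegenerate Gaussian. The blocks do not depend on $V$, so almost surely $\Pi u\neq0$ for all of them. For $Z^*=M^*V$ we have $XZ^*c=Ku$. As $\Pi$ commutes with $K$,

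$$\rho_\Pi(Z^*)=\frac{(\Pi u)^\top K(\Pi u)}{\|\Pi u\|^2}.$$

Blocks in $\operatorname{col}P$ therefore score strictly higher than blocks in $\ker P$, and a large multiple of $Z^*$ is feasible.

Now remove dataset $i$, keeping $V$ fixed. If $\mathcal V$ changes, there is an $N_i$ with $L_i(N_i)\ne0$ and $L_j(N_i)=0$ for all $j\ne i$. By Lemma A.1, this happens for at most $d(s+2)$ indices.

For any other $i$, all blocks and score functions stay the same, and (8) only loses the constraints of dataset $i$. By Lemma A.2, this changes the solution for at most $d(s+1)$ indices.

For every remaining $i$, the model trained without dataset $i$ satisfies the constraints of that dataset, and hence predicts $P_i$. Leave-one-out gives the bound. □

### A.4. Proof of the upper bound in Theorem 3.2

*Proof.* Consider $m+1$ datasets. Let $\mathcal K_i$ be the closed convex set of metrics that satisfy (4) for dataset $i$. A large multiple of $M^*$ lies in all of them.

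Among the columns of all the matrices $X_i^\top P_i$, select a basis of their span, and let $S$ be the matrix with these columns. They come from a set $I_0$ of at most $d$ datasets. Put $\mathcal K_0=\bigcap_{i\in I_0}\mathcal K_i$ and $\varphi(M)=MS$.

Let $a$ be a column of $S$ taken from dataset $i$, and let $M\in\mathcal K_0$. The equation in (4) gives $(I-P_i)X_iMa=0$. The matrix $(I-P_i)X_i$ has rank at least $d-s-k$, so $Ma$ lies in a fixed space of dimension at most $k+s$. Hence $\varphi(\mathcal K_0)$ lies in a space of dimension at most $d(k+s)$.

Define $\psi(Z)=Z(S^\top Z)^\dagger Z^\top$. For $M\succeq0$, the matrix $M'=\psi(MS)$ is the Nyström approximation of $M$, the complement of a shorted operator [1]. It equals $M^{1/2}RM^{1/2}$, where $R$ is the orthogonal projector onto $\operatorname{col}(M^{1/2}S)$. Therefore

$$0\preceq M'\preceq M,\qquad\|M'\|\le\|M\|,\qquad M'S=MS .$$

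Suppose that $M\in\mathcal K_i$, and let $K_i'=X_iM'X_i^\top$. Since $\operatorname{col}(X_i^\top P_i)\subseteq\operatorname{col}S$, we have $K_i'P_i=K_iP_i$. So $K_i'$ commutes with $P_i$ and agrees with $K_i$ on $\operatorname{col}P_i$. Since $K_i'\preceq K_i$, the gap does not decrease, and $M'\in\mathcal K_i$.

Lemma A.2 now gives a set $I$ of at most $d(k+s)$ indices such that removing any $i\notin I_0\cup I$ leaves the solution of (3) unchanged. That solution fits dataset $i$. Leave-one-out gives the bound. □

### A.5. Proofs of the lower bounds

We use the usual argument about unseen examples. Let $J$ be a finite set. Suppose that we have labeled datasets $D_0$ and $D_j^\pm$ ($j\in J$) of rank at least $d-s$, such that:

(a) for every $\sigma\in\{\pm1\}^J$, some metric $M_\sigma$ fits $D_0$ and all the $D_j^{\sigma_j}$;

(b) for each $j$, no predictor of the allowed kind is correct on both $D_j^+$ and $D_j^-$.

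Draw $\sigma$ uniformly. Give mass $\alpha=1/(2\max\{m,|J|\})$ to each $D_j^{\sigma_j}$, and the rest to $D_0$. With probability $|J|\alpha(1-\alpha)^m\ge|J|\alpha/2$, the test dataset has an index $j\in J$ that was not drawn in training. The predictor is then independent of $\sigma_j$, so by (b) it errs with probability at least $1/2$. For some $\sigma$, the risk is therefore at least

$$\tfrac18\min\{1,|J|/m\}. \tag{9}$$

In both constructions, $J$ is a set of pairs $j=\{a,b\}$ of coordinates, and

$$M_\sigma=I+\tau\sum_{j=\{a,b\}\in J}\sigma_j(e_ae_b^\top+e_be_a^\top),\qquad x_j^\pm=\frac{e_a\pm e_b}{\sqrt2}.$$

We take $0<\tau\le1/(2d)$, so that $\frac12I\preceq M_\sigma\preceq\frac32I$. Every dataset has the form $X=QW$, where $W\in\mathbb S^d$ and $Q:\mathbb R^d\to\mathbb R^n$ is a linear isometry. The leading eigenspace of $XM_\sigma X^\top$ is the image under $Q$ of that of $WM_\sigma W$.

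The $n=k-2+4d$ points consist of $k-2$ singletons and four sets $A_1,\dots,A_4$ of size $d$. Besides the singletons, the partition $C^+$ has clusters $A_1\cup A_2$ and $A_3\cup A_4$, and the partition $C^-$ has clusters $A_1\cup A_3$ and $A_2\cup A_4$. Then

$$\operatorname{col}C^\pm=F\oplus\mathbb Ry^\pm .$$

Here $F$ has dimension $k-1$, and is spanned by the indicators of the singletons and of $\bigcup_lA_l$. The unit vectors $y^+$ and $y^-$ have signs $(+,+,-,-)$ and $(+,-,+,-)$ on the four sets. They are orthogonal to each other and to $F$.

*Proof of the lower bound in Theorem 3.1.* Among the last $d-k+1\ge s+2$ coordinates, form $\lfloor(d-k+1)/(s+2)\rfloor$ disjoint groups of size $s+2$. Let $J$ consist of all pairs inside a group. Then

$$|J|\ge(d-k+1)(s+1)/4\ge d(s+1)/8 .$$

For $j=\{a,b\}$, let $W_j$ be diagonal, with entries $2$ on the first $k-1$ coordinates, $1$ on $a$ and $b$, $0$ on the other $s$ coordinates of their group, and $1/2$ elsewhere. It has rank $d-s$.

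The matrix $W_jM_\sigma W_j$ has eigenvalue $4$ on $e_1,\dots,e_{k-1}$, eigenvalue $1+\tau$ on $x_j^{\sigma_j}$, and eigenvalue $1-\tau$ on $x_j^{-\sigma_j}$. Its other eigenvalues are at most $3/8$.

Let $Q_j$ map $\operatorname{span}(e_1,\dots,e_{k-1})$ onto $F$ and $x_j^\pm$ to $y^\pm$. Put $D_j^\pm=(Q_jW_j,C^\pm)$. Then $M_\sigma$ fits $D_j^{\sigma_j}$. For $D_0$, take any one $D_j^+$ and replace $W_j$ by $W_j+x_j^+x_j^{+\top}$. This multiplies the eigenvalue on $x_j^+$ by four, so every $M_\sigma$ fits $D_0$.

Thus (a) holds. Property (b) holds for every predictor, because $D_j^+$ and $D_j^-$ have the same points and different targets. Now apply (9). □

*Proof of the lower bound in Theorem 3.2.* Form disjoint groups $B_0,\dots,B_g$ of $k$ coordinates each, where $g=\lfloor d/k\rfloor-1\ge d/(3k)$. Let $J$ consist of all pairs inside one of $B_1,\dots,B_g$, so that $|J|\ge dk/12$. Fix a coordinate vector $e$ of $B_0$.

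Let $j$ be a pair in a group $B$, and write $x=x_j^+$. Define two invertible symmetric matrices:

- $W_j^+$ has eigenvalue $1$ on $x$ and $e$, eigenvalue $2$ on $\mathbb R^B\cap x^\perp$, and $1/2$ on the remaining directions;
- $W_j^-$ has eigenvalue $1$ on $x$ and $e$, eigenvalue $2$ on $\mathbb R^{B_0}\cap e^\perp$, and $1/2$ on the remaining directions.

Let $Q_j^+$ map $\mathbb R^B$ onto $\operatorname{col}C^+$, and let $Q_j^-$ map $\mathbb R^{B_0}$ onto $\operatorname{col}C^+$. Put $D_j^\pm=(Q_j^\pm W_j^\pm,C^+)$. For $D_0$, use the label $C^+$, any $Q_j^-$, and the diagonal $W$ with entries $2$ on $B_0$ and $1/2$ elsewhere. Every $M_\sigma$ fits $D_0$.

If a metric $M$ fits $D_j^+$, comparing Rayleigh quotients at $Q_j^+x$ and $Q_j^+e$ gives $x^\top Mx>e^\top Me$. If it fits $D_j^-$, the opposite strict inequality holds. This proves (b) for metrics.

For (a), note that $W_j^\pm M_\sigma W_j^\pm$ is block diagonal with respect to the groups. Its eigenvalues outside $B\cup B_0$ are at most $3/8$. At $\tau=0$, the block on $B$ has the simple eigenvalue $1$, with eigenvector $x$. Since $x^\top M_\sigma x=1+\sigma_j\tau$, first-order perturbation gives the following spectra.

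| Case | Eigenvalues on $B$ | Eigenvalues on $B_0$ |
|---|---|---|
| $W_j^+$ and $\sigma_j=+1$ | $1+\tau+O(\tau^2)$ and $4+O(\tau)$ | $1$ and $1/4$ |
| $W_j^-$ and $\sigma_j=-1$ | $1-\tau+O(\tau^2)$ and $1/4+O(\tau)$ | $1$ and $4$ |

There are finitely many pairs $(\sigma,j)$. So one sufficiently small $\tau$ makes the leading $k$-dimensional eigenspace equal to $\mathbb R^B$ in the first case and to $\mathbb R^{B_0}$ in the second. This proves (a).

Both constructions apply to metric learners, and $\max\{d(s+1)/8,\ dk/12\}\ge d(k+s+1)/20$. Now apply (9). □

### A.6. Proof of Theorem 4.1

We need a quantitative form of Lemma A.1.

**Lemma A.3.** *Consider any finite list of pairs $(X_i,P_i)$, where each $X_i$ is $d\times d$ with singular values in $[\gamma,1]$. Fewer than $10d$ indices $i$ admit a matrix $H_i\in\mathbb S^d$ with*

$$\|L_i(H_i)\|^2>\gamma^{-4}\sum_{j\ne i}\|L_j(H_i)\|^2 .$$

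*Proof.* Keep only the $h$ indices with this property. Put $E_j=X_j^{-1}P_jX_j$ and

$$S_{ji}=X_j^{-1}L_j(H_i)X_j^{-\top}=E_jH_i-H_iE_j^\top .$$

We have $\|L_j(H_i)\|\le\|S_{ji}\|\le\gamma^{-2}\|L_j(H_i)\|$. After rescaling $H_i$, we may thus assume that $\|S_{ii}\|=1$ and $\sum_{j\ne i}\|S_{ji}\|^2\le1$.

Let $v,w$ be independent standard Gaussian vectors, and set

$$G_{ji}=v^\top S_{ji}w=(E_j^\top v)^\top(H_iw)-(E_j^\top w)^\top(H_iv).$$

Then $\operatorname{rank}G\le2d$ and $\mathbb E\|G\|^2\le2h$. If $\beta_l$ are the singular values of $S_{ii}$, concavity of the square root gives

$$\mathbb E|G_{ii}|=\sqrt{2/\pi}\ \mathbb E\Big(\sum_l\beta_l^2w_l^2\Big)^{1/2}\ge\sqrt{2/\pi}\sum_l\beta_l^2\,\mathbb E|w_l|=2/\pi .$$

The sum $\sum_i|G_{ii}|$ is at most the nuclear norm of $G$, which is at most $\sqrt{2d}\,\|G\|$. Taking expectations gives $2h/\pi\le\sqrt{4dh}$, so $h\le\pi^2d$. □

*Proof of Theorem 4.1.* For a dataset $X$, write $K=XM^*X^\top$, so that $0\preceq K\preceq I$. We use repeatedly that, in an eigenbasis of a symmetric matrix $A$, the entries of $[A,B]$ are $(\lambda_a-\lambda_b)B_{ab}$.

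First, $\|[P,K]\|=\|[P-P^*,K]\|\le\eta$, so $q(M^*)\le(m+1)\eta^2$. Expand $M^*$ in the basis $(N_l)$ and apply Cauchy–Schwarz. Under condition 1, this gives

$$\|[T,K]\|\le\sqrt{q(M^*)\,\mathcal E(T)}\le\eta p^3. \tag{10}$$

• *The program is feasible.* Let $\Pi$ be a block of a usable dataset, and let $y=\Pi u/\|\Pi u\|$. The eigenvalues of $T$ in $\Pi$ are more than $\zeta/2$ away from the others, so (10) gives $\|\Pi K(I-\Pi)\|\le2\eta p^8$. By condition 2,

$$|\rho_\Pi(M^*v)-y^\top Ky|=\frac{|u^\top\Pi K(I-\Pi)u|}{\|\Pi u\|^2}\le2\eta p^{11}\le2/p .$$

Also $\|\tilde P-P^*\|\le3\eta p^9\le1/p$. Hence $y^\top Ky\ge\lambda_k(K)-p^{-2}$ for blocks inside $\tilde P$, and $y^\top Ky\le\lambda_{k+1}(K)+p^{-2}$ for the others. The two groups of scores are separated by at least $\gamma-4/p-2/p^2$, which is positive because $\gamma=10m/p$. A multiple of $M^*v$ therefore satisfies the constraints of any finite set of usable datasets.

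• *A fresh dataset is usually usable.* By Markov's inequality, condition 1 fails with probability at most $d^2/p^4\le1/m$.

The vector $v$ is independent of the blocks. We have $\mathbb E\|u\|^2\le d/\gamma^2$, and $y^\top u$ is Gaussian with variance at least one for each fixed unit vector $y$. So condition 2 fails with probability at most $d/(\gamma p)^2+d/p^2\le1/m$.

For condition 3, apply Lemma A.3 to the first $m$ datasets together with the fresh one. By exchangeability, except with probability $10d/(m+1)$,

$$\|[P,XNX^\top]\|^2\le\gamma^{-4}q(N)\quad\text{for all }N\in\mathbb S^d .$$

On this event, $\mathcal E(P)\le k+d^2\gamma^{-4}\le p^4$.

Condition on the datasets. Write $T=T'+gP/\sqrt{\mathcal E(P)}$, where $g$ is standard normal and independent of $T'$. Let $T_0=PTP+(I-P)T(I-P)$. Given $T'$, the eigenvalues of $T_0$ on $\operatorname{col}P$ are shifted by $g/\sqrt{\mathcal E(P)}$, and those on $\ker P$ do not depend on $g$. By a union bound over pairs, the two spectra are at least $\zeta$ apart, except with probability $d^2\zeta p^2\le1/m$.

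Suppose that they are, and that condition 1 holds. By (10), $\|[T,P^*]\|\le\eta p^3/\gamma$. Since $\|T\|\le p^2$,

$$\|T-T_0\|=\|[T,P]\|\le\eta p^3/\gamma+2\eta p^2\le\eta p^4\le\zeta/8 .$$

By Weyl's inequality, $k$ eigenvalues of $T$ lie within $\zeta/8$ of the first spectrum, and the other $d-k$ lie within $\zeta/8$ of the second. These groups are at least $3\zeta/4$ apart, so the spectral projector $\tilde P$ of the first group is a sum of blocks.

Let $a$ range over an orthonormal eigenbasis of $T$ in $\operatorname{col}\tilde P$, and $b$ over one of $T_0$ in $\ker P$. Their eigenvalues satisfy $|\lambda-\mu|\ge7\zeta/8$ and $(\lambda-\mu)a^\top b=a^\top(T-T_0)b$. Summing squares, as in the Davis–Kahan theorem, gives

$$\|\tilde P-P\|=\sqrt2\,\|\tilde P(I-P)\|\le\frac{8\sqrt2}{7\zeta}\,\eta p^4\le2\eta p^9 .$$

So condition 3 holds. In total, a fresh dataset is unusable with probability at most $(10d+3)/m$.

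• *The learned scores generalize.* Condition on $v$ and on the first $m$ datasets. The last $m$ datasets and the test dataset, each with its matrix $T$, are independent and identically distributed. Each imposes a closed convex constraint on $Z\in\mathbb R^d$, which is vacuous if the dataset is unusable. These constraints are jointly feasible by the first step.

By Lemma A.2 and exchangeability, the learned $Z$ violates the test constraint with probability at most $d/(m+1)$. If the test dataset is usable and its constraint holds, the prediction is $\tilde P$. The failure probability is therefore at most $(11d+3)/m\le12d/m$. □

### A.7. Proof of Theorem 4.2

*Proof.* Take the first construction of Section A.5 with $s=d-k-1$, so that $|J|\ge d^2/16$. Replace the zero diagonal entries of the matrices $W_j$ by a small $\delta>0$. All datasets now have rank $d$, and their targets are still $C^\pm$.

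There are finitely many datasets and metrics, and all relevant gaps are positive at $\delta=0$. For small $\delta$, continuity of spectral projectors shows that the gaps stay positive, and that the predictions of $M_\sigma$ on $D_0$ and on each $D_j^{\sigma_j}$ are within $\eta$ of the targets. After rescaling the datasets and the metrics, the assumptions of Section 4.1 hold for some $\gamma>0$.

The datasets $D_j^+$ and $D_j^-$ still have the same points, and $\|C^+-C^-\|=\sqrt2$. No prediction is within $1/2$ of both targets, so the argument for (9) gives the bound. □
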